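# A Min-Cut Law for Distributed Nonlinear Filtering, Attained by Particle Exchange

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to constant factors, how accurately the nodes of a capacity-limited sensor network can reproduce the centralized optimal filter. We assume mixing dynamics on a finite state space, one unrestricted sensor, and bounded total signal-to-noise ratio (SNR) at the other sensors. Capacity is counted in words that hold one state, and the word length must be at least a large multiple of the logarithm of the total capacity. Over all interactive protocols, the minimax mean square error at node $u$ is then of order $\sum_{v\ne u}\min(s_v,1)/\kappa(u,v)$, where $s_v$ is the SNR of sensor $v$ and $\kappa$ is the minimum cut. The constants depend only on the total SNR and the mixing constant. A single particle filter attains this error at all nodes simultaneously and uniformly in time. If its particles move by a random walk, the same upper bound holds with effective resistance in place of $1/\kappa$.**

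***Index Terms*—Communication complexity, distributed estimation, effective resistance, minimum cut, particle filtering.**

## I. Introduction

Particle filters approximate the Bayesian filtering recursion by weighted samples [1], [2]. In a sensor network no node knows the whole likelihood, so accuracy is limited by what the links can carry. Distributed particle filters pass parametric summaries [3], run consensus on expansions of the likelihood [4], or send particles to other nodes for evaluation [5], [6]. Time-uniform error bounds are known for a different problem, in which the particles are divided among processors that all have the full likelihood [7], [8].

In the Markov Chain Distributed Particle Filter (MCDPF) of Lee and West [6], each of $N$ particles takes $k$ steps of a random walk and collects a fractional power of the local likelihood at each step. They bound the root mean square error by a multiple of $k^{-1/2}+N^{-1/2}$, with a constant that grows with time and is exponentially large for slowly mixing walks. They leave open how particles should be routed, how particle exchange compares with other methods, and whether the bound can be made uniform in time. They also suggest that large networks will need hierarchical communication. Behind these questions is a more basic one: what is the best accuracy that any method can obtain from a given network?

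In this paper we answer that question in the minimax sense. Suppose that the dynamics are mixing, that one sensor is unrestricted, and that the others have bounded total SNR. Suppose also that a word holds one state and is at least logarithmically long. Then the optimal mean square error at node $u$ is, up to constants,

$$\sum_{v\neq u}\frac{\min(s_v,1)}{\kappa(u,v)} .$$

Each term involves the full minimum cut between two nodes. Thus sensors that share links lose only a constant factor by sharing them, and all nodes can be served optimally at once. The bound is attained by exchanging particles, and no coding, consensus or parametric scheme improves its order over the model class. For particles that move by a random walk, effective resistance replaces the inverse cut, and the spectral gap plays no role.

The closest converse results are cut-set bounds for computing a function of distributed data [9]–[11] and topology-dependent bounds for Boolean problems [12], [13]. For noise-free linear dynamics over Gaussian channels, the optimal error exponent at high SNR was found in [14]. We know of no earlier matching bounds for nonlinear filtering on general networks.

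Several of our tools are borrowed. The weights use the Poisson estimator, as in [15]. The optimal routes come from a packing theorem of Bang-Jensen, Frank and Jackson [16], which was applied to vehicle routing in [17]. The stability argument follows [18], and the prediction step resembles the marginal particle filter [19]. The converse adapts presampling [20] and the index-gadget idea of query-to-communication lifting [21] to networks.

Section II constructs the routes, and Section III defines the problem and the filter. Section IV proves the upper bound. Section V proves the converse and states the main theorems. Examples and conclusions follow in Sections VI and VII.

## II. Random Walks and Trees on Graphs

The network is a connected graph $G=(V,E)$ with $m\ge2$ nodes and a distinguished node $o$, the root. Link $e$ has a positive integer capacity $c_e$. Put $c(v)=\sum_{e\ni v}c_e$ and $\bar c=\sum_e c_e$.

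Let $\kappa(u,v)$ be the least capacity of a cut separating $u$ from $v$, with $\kappa(u,u)=\infty$. Let $R(u,v)$ be the effective resistance when the $c_e$ are regarded as conductances. Both $1/\kappa$ and $R$ are metrics, and $R\ge1/\kappa\ge1/\bar c$ for distinct nodes.

The random walk leaves $v$ along $e$ with probability $c_e/c(v)$. An excursion is this walk run from $o$ until its first return. The following facts also hold for real conductances.

*Theorem 1:* On average, an excursion crosses $e$ exactly $2c_e/c(o)$ times and visits $v\ne o$ exactly $c(v)/c(o)$ times. It reaches $v$ with probability $1/(c(o)R(o,v))$. Given that it does, the number of visits is geometric with mean $c(v)R(o,v)$.

*Proof:* See [22, Ch. 2]. ■

*Theorem 2:* Consider a directed multigraph in which every vertex has equal in-degree and out-degree. Let $\lambda(v)$ be the maximum number of arc-disjoint paths from $o$ to $v$. For every $k$ there are $k$ arc-disjoint trees directed away from $o$, not necessarily spanning, such that each $v\ne o$ lies in $\min\{k,\lambda(v)\}$ of them.

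*Proof:* See [16]. A polynomial-time construction is given in [17]. ■

A *route* $T$ is a closed walk from $o$ on which some visits to other nodes are marked. Let $\#_v(T)$ be the number of marked visits to $v$. An *exchange rule* is a finite measure $\Omega$ on routes such that the number of crossings of each link $e$ has integral at most $c_e/4$, and such that for all $v\neq o$,

$$\beta_v=\int\#_v\,d\Omega>0,\qquad \tau_v=\int h_v^2\,d\Omega<\infty,\qquad\text{where } h_v=\frac{\#_v}{\beta_v}.$$

We set $\tau_o=0$. Since $\int h_v\,d\Omega=1$, the Cauchy–Schwarz inequality and the crossing bound give

$$\frac1{\tau_v}\le\Omega(h_v>0)\le\beta_v,\qquad\sum_{v\ne o}\beta_v\le\bar c. \tag{1}$$

*Lemma 3:* There is a *tree rule* with $\tau_v=16/\kappa(o,v)$ and a *walk rule* with $\tau_v\le16R(o,v)$.

*Proof:* Replace each link $e$ by $c_e$ arcs in each direction, so that $\lambda(v)=\kappa(o,v)$. Apply Theorem 2 with $k=\max_{v\ne o}\lambda(v)$. Give mass $1/16$ to a depth-first tour of each tree, and mark first visits. The tours together cross $e$ at most $4c_e$ times. Also $\beta_v=\kappa(o,v)/16$ and $\tau_v=1/\beta_v$.

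For the walk rule, let $\Omega$ be $c(o)/8$ times the law of an excursion, with all visits marked. By Theorem 1 the crossing bound holds and $\beta_v=c(v)/8$. The second moment of a geometric variable is at most twice its squared mean, so

$$\tau_v\le\frac{c(o)}8\cdot\frac1{c(o)R(o,v)}\cdot\frac{2c(v)^2R(o,v)^2}{\beta_v^2}=16R(o,v).\qquad ■$$

## III. Particle Filters

### A. The Filtering Problem

The state $X_t$ is a Markov chain on $\mathcal X$. It has initial density $p_1$ and transition density $K(x,x')$ with respect to a probability measure $\nu$ of full support. Node $v$ observes $Y_{v,t}$ with density $\rho_v(\cdot\mid X_t)$, and the measurements are independent given the states. The optimal filter $\pi_t$ is the law of $X_t$ given all measurements $Y_{1:t}$. We write $\mu(\varphi)$ for $\int\varphi\,d\mu$.

We make three assumptions.

- **(A1)** $|\mathcal X|\le2^n$. A *word* is $n$ bits.
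- **(A2)** $\gamma^{-1}\le p_1\le\gamma$ and $\gamma^{-1}\le K\le\gamma$.
- **(A3)** For $v\ne o$, the density $\rho_v$ is positive and is taken with respect to a probability measure $q_v$. For every $x$, the log-likelihood $\ell_v(x)=\log\rho_v(Y_{v,t}\mid x)$ satisfies, when $Y_{v,t}\sim q_v$,

$$\mathbf E_{q}\exp\{\lambda(\ell_v(x)-\mathbf E_q\ell_v(x))\}\le e^{s_v\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R .$$

We call $s_v$ the SNR of sensor $v$. If $Y_{v,t}$ is $g_v(X_t)$ plus standard Gaussian noise, then (A3) holds with $s_v=\max_x|g_v(x)|^2$. It also holds for densities bounded above and away from zero, by Hoeffding's lemma. Since $\mathbf E_qe^{\ell_v(x)}=1$, we have

$$-s_v/2\le\mathbf E_q\ell_v(x)\le0. \tag{2}$$

The sensor at the root is unrestricted, and we write $s_o=\infty$. Let $S=\sum_{v\ne o}s_v$, and assume $0<S<\infty$. The letter $C$ denotes positive constants that depend only on $S$ and $\gamma$. We assume throughout that

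$$n\ge C_0\log_2(2\bar c) \tag{3}$$

for a sufficiently large $C_0$ depending only on $S$.

### B. Protocols and Their Error

We use the point-to-point model of [12]. Each time step consists of finitely many rounds, with no bound on their number. In a round, a link carries at most one bit. Whether it does, and in which direction, is determined by shared randomness and the earlier traffic on that link. The bit is any function of the shared randomness, the sender's measurements so far, and the bits the sender has received.

For every measurement record, link $e$ may carry on average at most $c_e$ words per time step. The average is over the shared randomness. Local computation is free.

After step $t$, node $u$ must be able to produce an estimate $\hat\pi_{u,t}(\varphi)$ for any test function $\varphi$, without further communication. The estimate need not be linear in $\varphi$. As in [2] and [6], we take the worst test function for given measurements. We then average over the measurements:

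$$\mathrm{MSE}_{u,t}=\mathbf E\Big[\sup_{\|\varphi\|_\infty\le1}\mathbf E\big[(\hat\pi_{u,t}(\varphi)-\pi_t(\varphi))^2\,\big|\,Y_{1:t}\big]\Big].$$

The error will be described by

$$\Lambda_\kappa(u)=\sum_{v\ne u}\frac{\min(s_v,1)}{\kappa(u,v)},\qquad\Lambda_R(u)=\sum_{v\ne u}\min(s_v,1)R(u,v).$$

Let $d$ be $1/\kappa$ or $R$, and let $\Lambda$ be the corresponding sum. The triangle inequality and the bound $s_v\le(1+S)\min(s_v,1)$ for $v\neq o$ give

$$\frac{\Lambda(u)}{1+S}\le d(o,u)+\sum_{v\ne o}s_v\,d(o,v)\le(1+S)\Lambda(u). \tag{4}$$

### C. The Excursion Particle Filter

The MCDPF exponentiates an average of local log-likelihoods, which in general gives a biased weight. We instead send each particle on a Poisson number of closed routes and multiply one linear factor per route. This removes the bias, even when the routes miss most of the sensors.

Fix an exchange rule and put $\bar\tau=\sum_{v\ne o}s_v\tau_v$. Fix an integer $1\le N\le1/(64\bar\tau)$, and let $\Delta=2^{1-n}$. All rounding is to one of the two nearest grid points, at random, independently and without bias.

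---

**Algorithm 1** Excursion Particle Filter at time $t$, starting from $\hat p_1=p_1$

1. **Sampling.** The root draws $X^1,\dots,X^N$ independently from $\mu_t\propto\hat p_t\,\rho_o(Y_{o,t}\mid\cdot)\,\nu$.
2. **Measurement.** For each $i$, draw a Poisson process of routes with intensity $\Omega/N$. A copy of $X^i$ travels along each route $T$ with a running sum, initially zero. At each marked visit, node $v$ adds $\ell_v(X^i)/\beta_v$, rounded to a multiple of $\Delta$. With $H_T$ the returned sum, the weight $W^i$ is $\prod_T(1+NH_T)$, rounded to an integer.
3. **Dissemination.** Each pair $(X^i,W^i)$ travels along the routes of a new Poisson process with intensity $\Omega/N$. Let $I_u$ be the set of particles that make a marked visit to $u$, and let $I_o=\{1,\dots,N\}$.
4. **Output.** The estimate $\hat\pi_{u,t}(\varphi)$ is $\sum_{i\in I_u}W^i\varphi(X^i)\big/\sum_{i\in I_u}W^i$, clipped to $[\min\varphi,\max\varphi]$. It is $\min\varphi$ if the denominator vanishes.
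5. **Prediction.** The root sets $\hat p_{t+1}(x')=\hat\pi_{o,t}(K(\cdot,x'))$.

---

Running sums are stored modulo 2 and weights modulo $2^n$, so each fits in one word. They are read correctly unless $|H_T|\ge1$ or $|W^i|\ge2^{n-1}$, an event that we call overflow.

The routes are drawn from the shared randomness and executed in turn. Each crossing carries two words, and there are two passes, so link $e$ carries at most $c_e$ words on average. Algorithm 1 is therefore a protocol in the above sense. Weights may be negative, but clipping keeps $\hat p_t$ in $[\gamma^{-1},\gamma]$.

Under the walk rule, node $v$ adds $8\ell_v/c(v)$ and forwards the particle to a random neighbor. It needs no routing table and no knowledge of the rest of the network.

## IV. Mean Square Convergence

### A. Preliminaries

By (1), $N\le\bar c/S$. Hence (3) gives $\Delta\le1/N$ and $\Delta\le1/\bar c$. For the measurements at time $t$, define

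$$\ell=\sum_{v\ne o}\ell_v,\qquad\Theta(x)=N\int\Big(\sum_{v\ne o}h_v\ell_v(x)\Big)^2d\Omega,\qquad F=e^{2|\ell|+\Theta}.$$

Let $\mu_t^0\propto\rho_o(Y_{o,t}\mid\cdot)\nu$, and put $B_t=\mu_t^0(F^2)$. This quantity depends only on the measurements.

*Lemma 4:* Fix the measurements and $X^i=x$, and suppose that no modular reduction is applied. Then

$$\mathbf EW^i=e^{\ell(x)},\qquad\mathbf E(W^i)^2\le4F(x),\qquad N\int\mathbf EH_T^2\,d\Omega\le F(x).$$

*Proof:* The rounding errors are independent and centered. Hence $\int\mathbf EH_T\,d\Omega=\ell(x)$ and, by (1),

$$N\int\mathbf EH_T^2\,d\Omega\le\Theta(x)+N\Delta^2\sum_v\beta_v\le\Theta(x)+1\le F(x).$$

For a Poisson process with intensity $\Omega/N$ and independent rounding on each route,

$$\mathbf E\prod_Tf_T=\exp\Big\{\frac1N\int(\mathbf Ef_T-1)\,d\Omega\Big\}.$$

Taking $f_T=1+NH_T$ gives $e^{\ell(x)}$. Taking its square gives at most $e^{2\ell(x)+\Theta(x)+1}$. The final rounding preserves the mean and adds at most 1 to the second moment. ■

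The next lemma is the reason that sensors can share routes. The $h_v$ may be strongly correlated, but only their individual second moments matter.

*Lemma 5:* $\mathbf EB_t\le C$ for all $t$.

*Proof:* Given $X_t=x'$ and $Y_{o,t}$, the other measurements have density $e^{\ell(x')}$ with respect to $q=\prod_{v\neq o}q_v$. By Hölder's inequality,

$$\mathbf EB_t\le\max_{x,x'}\big(\mathbf E_qe^{2\ell(x')}\big)^{1/2}\big(\mathbf E_qe^{16|\ell(x)|}\big)^{1/4}\big(\mathbf E_qe^{8\Theta(x)}\big)^{1/4}.$$

The first two factors are bounded by (A3) and (2).

For the third, let $\ell^\circ$ be the vector with entries $\ell_v(x)-\mathbf E_q\ell_v(x)$, and let $\Sigma_{uv}=\int h_uh_v\,d\Omega$. By (2) and the triangle inequality in $L^2(\Omega)$,

$$8\Theta(x)\le16N\ell^{\circ T}\Sigma\ell^\circ+4N\Big(\sum_vs_v\sqrt{\tau_v}\Big)^2\le16N\ell^{\circ T}\Sigma\ell^\circ+\frac S{16}.$$

Let $g\sim\mathcal N(0,\Sigma)$ be independent of the measurements. Then

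$$\mathbf E_qe^{16N\ell^{\circ T}\Sigma\ell^\circ}=\mathbf E\,e^{\sqrt{32N}\,g\cdot\ell^\circ}\le\mathbf E\,e^{16N\sum_vs_vg_v^2}\le(1-32N\bar\tau)^{-1/2}\le\sqrt2 .$$

The first inequality is (A3). The second is Jensen's inequality with weights $s_v\tau_v/\bar\tau$, since each $g_v/\sqrt{\tau_v}$ is standard normal. ■

### B. Proof of Mean Square Convergence

Let $\tilde\pi_t\propto e^\ell\mu_t$ be the exact Bayes update of $\hat p_t$. We first bound the error made in one step.

*Lemma 6:* Given the measurements and the randomness of earlier steps, for $\|\varphi\|_\infty\le1$,

$$\mathbf E\big(\hat\pi_{u,t}(\varphi)-\tilde\pi_t(\varphi)\big)^2\le CB_t\,(1/N+\tau_u).$$

*Proof:* First omit the modular reduction. Each particle belongs to $I_u$ independently, with probability $\vartheta=1-e^{-\Omega(h_u>0)/N}$, or $\vartheta=1$ if $u=o$. By (1) and the inequality $1/(1-e^{-x})\le1+1/x$, we have $1/(N\vartheta)\le1/N+\tau_u$. Put

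$$A(f)=\frac1{N\vartheta}\sum_{i\in I_u}W^if(X^i),\qquad Z=\mu_t(e^\ell).$$

By Lemma 4, $A(f)$ has mean $Z\tilde\pi_t(f)$ and variance at most $4\|f\|_\infty^2\,\mu_t(F)/(N\vartheta)$.

If $A(1)\ge Z/2$, the error is at most $2|A(\varphi-\tilde\pi_t(\varphi))|/Z$. Otherwise it is at most $2\le4|A(1)-Z|/Z$. Jensen's inequality gives $Z^{-2}\le\mu_t(F)$. The mean square error is therefore at most $128\mu_t(F)^2/(N\vartheta)$.

The actual step agrees with this one unless there is an overflow. By Markov's inequality and Lemma 4, the expected number of overflows is at most

$$\mu_t(F)/N+4N\Delta^2\mu_t(F)\le5\mu_t(F)/N.$$

On overflow the squared error is at most 4. Finally, $\mu_t\le\gamma^2\mu_t^0$ and $F\ge1$, so $\mu_t(F)\le\mu_t(F)^2\le\gamma^2B_t$. ■

*Theorem 7:* Under (A1)–(A3) and (3), Algorithm 1 satisfies

$$\mathrm{MSE}_{u,t}\le C\,(1/N+\tau_u)\quad\text{for all } u\in V\text{ and } t\ge1 .$$

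*Proof:* Fix $t$, the measurements, and $\varphi$ with $\|\varphi\|_\infty\le1$. Let $\varrho_j(x)=\prod_{v\in V}\rho_v(Y_{v,j}\mid x)$. Starting from $b_t=1$ and $f_t=\varphi$, define backwards in time the probability measures $\lambda_j\propto\varrho_jb_j\nu$ and the functions

$$b_{j-1}(x)=\lambda_j(K(x,\cdot)),\qquad f_{j-1}(x)=\frac{\lambda_j(K(x,\cdot)f_j)}{b_{j-1}(x)} .$$

By (A2), the Markov kernel that takes $f_j$ to $f_{j-1}$ dominates $\gamma^{-2}\lambda_j$. Hence $\operatorname{osc}f_j\le2(1-\gamma^{-2})^{t-j}$.

Put $\Gamma_j(p)=\lambda_j(pf_j)/\lambda_j(p)$ and $p_j'(x')=\tilde\pi_{j-1}(K(\cdot,x'))$. The definitions give

$$\Gamma_1(\hat p_1)=\pi_t(\varphi),\qquad\Gamma_t(\hat p_t)=\tilde\pi_t(\varphi),\qquad\Gamma_{j-1}(\hat p_{j-1})=\Gamma_j(p_j').$$

For $p,p'\ge\gamma^{-1}$ we also have

$$|\Gamma_j(p)-\Gamma_j(p')|=\frac{\big|\lambda_j\big((p-p')(f_j-\Gamma_j(p'))\big)\big|}{\lambda_j(p)}\le\gamma\,(\operatorname{osc}f_j)\,\lambda_j(|p-p'|).$$

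Let $\|\cdot\|$ be the $L^2$ norm over the randomness of the algorithm. Lemma 6 at the root gives $\|\hat p_j(x')-p_j'(x')\|\le C\sqrt{B_{j-1}/N}$ for every $x'$. The measure $\lambda_j$ depends only on the measurements. Telescoping and Minkowski's inequality therefore give

$$\|\hat\pi_{u,t}(\varphi)-\pi_t(\varphi)\|\le C\sqrt{B_t(1/N+\tau_u)}+C\sum_{j=2}^t(1-\gamma^{-2})^{t-j}\sqrt{B_{j-1}/N}.$$

The right side does not depend on $\varphi$. Take its $L^2$ norm over the measurements and apply Lemma 5. ■

## V. Optimality

### A. A Test Model

Choose an integer $M$, a set $U\subset V\setminus\{o\}$, and amplitudes $0\le a_v\le\tanh\sqrt{s_v}$ for $v\in U$. Let $D=2^{\lfloor n/2\rfloor}$ and $\mathcal X=[M]\times[D]$, where $[M]=\{1,\dots,M\}$. We use only values $M\le C\bar c^2$, with $C$ depending on $S$ alone. Since $m\le2\bar c$, condition (3) then ensures that $n\geq8$ and

$$MD\le2^n,\qquad2n\bar c\,m^3M^5\le2^{-n/4}D. \tag{5}$$

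The states are independent over time and uniform. When the state is $x=(i,w)$, the measurements are as follows.

- The root observes $\xi\in[D]^M$, uniform subject to $\xi_i=w$. This is a list of $M$ candidate states $(j,\xi_j)$, one of which is correct.
- Sensor $v\in U$ observes a binary image $z_v\in\{\pm1\}^{\mathcal X}$, with density $1+a_vz_v(x)$ relative to the uniform law.
- The remaining nodes observe nothing.

The centered log-likelihood of $v\in U$ is $\pm\operatorname{artanh}a_v$ with equal probabilities, so (A1)–(A3) hold.

Fix a time $t$. Let $\omega$ consist of the shared randomness and all earlier measurements, so that $\omega$ is independent of the current measurements. Put

$$\zeta_{v,i}=z_v(i,\xi_i),\qquad L_i=\prod_{v\in U}(1+a_v\zeta_{v,i}).$$

The filter $\pi_t$ gives mass $L_i/\sum_jL_j$ to the candidate $(i,\xi_i)$.

Let $P$ be the true law, and let $Q$ be the law under which $\xi$ and the $z_v$ are instead independent and uniform. Then $dP/dQ=M^{-1}\sum_iL_i$. Under $Q$ the $L_i$ are independent, with mean 1 and second moment at most $e^S$. In total variation, therefore,

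$$\|P-Q\|_{TV}\le\tfrac12\sqrt{e^S/M}. \tag{6}$$

Let $k=(k_v)_{v\in U}$ and $\epsilon=1/(mM^2)$. Let $\mathcal O$ be a function of $\omega$ and the current measurements that determines sets $J_v\subset[M]$ and the entries $\zeta_{v,i}$ with $i\in J_v$. We call $\mathcal O$ a *$k$-limited view* if two conditions hold under $Q$:

1. $\mathbf E|J_v|\le k_v$ for each $v\in U$.
2. The law of $(\mathcal O,\zeta)$ is within $\epsilon$ in total variation of the law $Q'$ obtained by replacing the entries with $i\notin J_v$ by independent fair signs.

Informally, sensor $v$ has been evaluated at about $k_v$ candidates, and nothing is known about it at the other candidates.

### B. Proof of the Converse

We first show that every protocol is limited in this way, whatever its messages mean.

*Lemma 8:* Consider any protocol. Let $\Pi$ consist of all traffic in step $t$, together with an arbitrary $n$-bit announcement computed by one node at the end of the step. Then $(\omega,\Pi,\xi)$ is a function of a $k$-limited view with $k_v=5\kappa(o,v)$.

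*Proof:* We work under $Q$ and measure entropy in bits. The schedule of a set of links is determined by $\omega$ and their earlier traffic. By the chain rule, the entropy of their traffic given $\omega$ is at most the expected number of bits they carry. In particular, $H(\Pi\mid\omega)\le n\bar c+n\le2n\bar c$.

Fix $\omega$. By induction on the rounds, the measurements produce $\Pi$ exactly when each node, fed its incoming bits from $\Pi$, emits its outgoing bits from $\Pi$. Hence, given $(\omega,\Pi)$, the variables $\xi$ and $z_v$, $v\in U$, are independent. Moreover, $z_v$ is uniform on a set $\mathcal Z_v$ that depends only on $\omega$ and on what $v$ sent, received or announced.

For $A\subset\mathcal X$, define $\operatorname{def}(A)=|A|-H(z_v|_A)$, with the entropy computed for $z_v$ uniform on $\mathcal Z_v$. This is nondecreasing in $A$, and

$$\mathbf E\operatorname{def}(\mathcal X)=I(z_v;\Pi\mid\omega)\le2n\bar c.$$

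Let $\delta=m^{-3}M^{-4}$. Start from the empty set. As long as it is possible, add at most $M$ points so as to increase $\operatorname{def}$ by more than $\delta$, making the choice by a fixed rule. The final set $A_v$ is a function of $\mathcal Z_v$. By (5),

$$\mathbf E|A_v|\le2n\bar cM/\delta\le2^{-n/4}D. \tag{7}$$

Define $J_v=\{i:(i,\xi_i)\in A_v\}$ and $\mathcal O=(\omega,\Pi,\xi,(\zeta_{v,i})_{v\in U,\,i\in J_v})$.

To verify condition 2, condition on $(\omega,\Pi,\xi)$. Let $A_v'$ be the set of candidates outside $A_v$. Since $|A_v'|\le M$, we have

$$\operatorname{def}(A_v\cup A_v')-\operatorname{def}(A_v)\le\delta.$$

The left side is the relative entropy of the law of $z_v|_{A_v\cup A_v'}$ with respect to the law in which the entries on $A_v'$ are replaced by fair signs. The sensors are conditionally independent, so these relative entropies add. Pinsker's inequality bounds the total variation by $\sqrt{m\delta}=\epsilon$.

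To verify condition 1, take a minimum cut between $o$ and $v$. Let $\mathcal V$ consist of $\omega$, the measurements on the side containing $v$, and the traffic across the cut. Then $\mathcal V$ determines everything that $v$ sends, receives or announces, and so it determines $A_v$. Since $\xi$ is independent of $\omega$ and of those measurements,

$$I(\xi;\mathcal V)\le n\kappa(o,v).$$

For a fixed set $A_v$ and a uniformly random list, the expectation of $2^{(n/4)|J_v|}$ is at most $\exp(2^{n/4}|A_v|/D)$. Apply the Donsker–Varadhan inequality to the law of $\xi$ given $\mathcal V$, and average. With (7), this yields

$$\frac n4\,\mathbf E|J_v|\le I(\xi;\mathcal V)+\frac{2^{n/4}\,\mathbf E|A_v|}D\log_2e\le n\kappa(o,v)+2 .$$

As $n\ge8$, it follows that $\mathbf E|J_v|\le5\kappa(o,v)$. ■

Next we show that the errors caused by the different sensors add up.

*Lemma 9:* Let $a_v=\tanh\sqrt{s_v}$ for $v\in U$. Suppose that the estimates of node $u$ are functions of a $k$-limited view, with all $k_v\ge1$. Then

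$$\mathrm{MSE}_{u,t}\ge\frac1C\sum_{v\in U}\frac{s_v}{k_v}-14\sqrt{e^S/M},$$

where $C$ depends only on $S$.

*Proof:* We may assume that some $a_v$ is positive and that the estimates lie in $[-1,1]$. Choose $\theta_v\propto a_v/k_v$ with $\sum_v\theta_v^2=1$. Put

$$\bar k=\sum_v\theta_v^2k_v\ge1,\qquad g_i=\sum_v\theta_v\zeta_{v,i},\qquad b=1+\sqrt{2(1+S)},\qquad\alpha=\frac1{4b\sqrt{\bar k}},$$

and let $\psi$ denote clipping to $[-b,b]$.

Draw a fair sign $\sigma$. Then draw independent signs $\phi_i$ with means $\sigma\alpha\psi(g_i)$, and define the test function $\Phi(i,w)=\phi_i$. Given the measurements, $\Phi$ is independent of the randomness of the protocol. Writing $\hat\pi=\hat\pi_{u,t}$, we therefore have

$$\mathrm{MSE}_{u,t}\ge\mathbf E_P(\hat\pi(\Phi)-\pi_t(\Phi))^2 .$$

We show that $\pi_t(\Phi)$ reveals $\sigma$, while $\hat\pi(\Phi)$ does not.

*The optimal filter.* Let $\eta=\mathbf E_Q[L_1\psi(g_1)]$. Let $\mathbf E^\lambda$ denote expectation when the $\zeta_{v,1}$ are independent signs with means $\lambda a_v$. Then $\mathbf E^0\psi(g_1)=0$ and $\mathbf E^1\psi(g_1)=\eta$. With $g_{-v}=g_1-\theta_v\zeta_{v,1}$,

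$$\frac d{d\lambda}\mathbf E^\lambda\psi(g_1)=\sum_v\frac{a_v}2\,\mathbf E^\lambda\big[\psi(g_{-v}+\theta_v)-\psi(g_{-v}-\theta_v)\big].$$

The bracket is nonnegative, and it equals $2\theta_v$ when $|g_{-v}|\le b-1$. For $0\le\lambda\le1$ this event has probability at least $1/2$, because $\mathbf E^\lambda g_{-v}^2\le1+S$. Hence

$$\eta\ge\tfrac12\sum_va_v\theta_v. \tag{8}$$

Since $\pi_t(\Phi)=\sum_iL_i\phi_i/\sum_iL_i$ lies in $[-1,1]$,

$$|\pi_t(\Phi)-\sigma\alpha\eta|\le\Big|\frac1M\sum_iL_i-1\Big|+\Big|\frac1M\sum_iL_i\phi_i-\sigma\alpha\eta\Big| .$$

Under $Q$ and given $\sigma$, each term on the right is the deviation of an average of independent variables from its mean. Therefore

$$\mathbf E_Q|\pi_t(\Phi)-\sigma\alpha\eta|\le2\sqrt{e^S/M}. \tag{9}$$

*The estimate.* We now work under $Q'$. Let $g_i^J=\sum_{v:\,i\in J_v}\theta_v\zeta_{v,i}$. Given $\mathcal O$, the differences $g_i-g_i^J$ are independent and symmetric. Thus, given $(\mathcal O,\sigma)$, the $\phi_i$ are independent with means $\sigma\alpha e_i$, where $e_i=\mathbf E_{Q'}[\psi(g_i)\mid\mathcal O]$. Since $\psi$ is odd and 1-Lipschitz, $|e_i|\le|g_i^J|$.

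We have $\mathbf E_Qg_i^2=1$ and $g_i^2\le m$, so

$$\mathbf E_{Q'}(g_i^J)^2=\mathbf E_{Q'}g_i^2-\sum_v\theta_v^2\,Q(i\notin J_v)\le m\epsilon+\sum_v\theta_v^2\,Q(i\in J_v).$$

Summing over $i$ gives $\sum_i\mathbf Ee_i^2\le1/M+\bar k\le2\bar k$.

A sign with mean $x$ has relative entropy at most $x^2$ nats with respect to a fair sign. By Pinsker's inequality, the law of $(\mathcal O,\sigma,\phi)$ is within $\alpha\sqrt{\bar k}\le1/4$ in total variation of the law in which the $\phi_i$ are independent fair signs. Under the latter law, $\sigma$ is independent of $\hat\pi(\Phi)$. Hence $Q'(\sigma\hat\pi(\Phi)\le0)\ge1/4$. By (8),

$$\mathbf E_{Q'}(\hat\pi(\Phi)-\sigma\alpha\eta)^2\ge\frac{\alpha^2\eta^2}4\ge\frac{(\sum_va_v\theta_v)^2}{256\,b^2\bar k}=\frac1{256\,b^2}\sum_v\frac{a_v^2}{k_v}.$$

*Return to the true law.* The estimate and both targets lie in $[-1,1]$. Passing from $Q'$ to $Q$ costs at most $4\epsilon$. Replacing $\sigma\alpha\eta$ by $\pi_t(\Phi)$ costs at most $8\sqrt{e^S/M}$, by (9). Passing from $Q$ to $P$ costs at most $2\sqrt{e^S/M}$, by (6). Finally, $a_v^2\ge\frac12\min(s_v,1)\ge s_v/(2+2S)$. ■

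We can now state the main result.

*Theorem 10 (Min-cut law):* Let $S>0$ and $\gamma\ge1$. There are constants $C_0$ and $C$, depending only on $S$ and $\gamma$, such that the following holds for every network, every root, every profile $(s_v)_{v\ne o}$ with sum $S$, and every $n$ satisfying (3).

(a) For every model satisfying (A1)–(A3), there is a protocol with

$$\mathrm{MSE}_{u,t}\le C\Lambda_\kappa(u)\quad\text{for all } u \text{ and } t.$$

(b) For every node $u$, there is a model satisfying (A1)–(A3) in which every protocol has

$$\mathrm{MSE}_{u,t}\ge\Lambda_\kappa(u)/C\quad\text{for all } t.$$

*Proof:* (a) Use the tree rule. If $\bar\tau\le1/64$, run Algorithm 1 with $N=\lfloor1/(64\bar\tau)\rfloor$. Theorem 7 bounds the error by $C(\bar\tau+\tau_u)$. If $\bar\tau>1/64$, the constant estimate zero satisfies the same bound. Lemma 3 and (4) complete the proof.

(b) Let $\Sigma_u=\sum_{v\ne o,u}s_v/\kappa(o,v)$. By (4),

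$$\Lambda_\kappa(u)\le C\max\{\Sigma_u,\,1/\kappa(o,u)\}.$$

Suppose first that $\Sigma_u\ge1/\kappa(o,u)$. This includes the case $u=o$, and it implies $\Sigma_u\ge\min(S,1)/\bar c$. Use the test model with $U=V\setminus\{o,u\}$ and $a_v=\tanh\sqrt{s_v}$. The estimates of $u$ are functions of $(\omega,\Pi,\xi)$, so Lemmas 8 and 9 give

$$\mathrm{MSE}_{u,t}\ge\Sigma_u/C-14\sqrt{e^S/M}.$$

Taking $M$ to be a large multiple of $\bar c^2$ makes the second term at most half of the first.

Otherwise $u\ne o$. Use the test model with $U=\{u\}$, $a_u=0$ and $M=20\kappa(o,u)$, so that $P=Q$. The image $z_u$ is itself an admissible test function, and $\pi_t(z_u)=M^{-1}\sum_i\zeta_{u,i}$.

Let $u$ announce its estimate of this number, clipped to $[-1,1]$ and quantized with error at most $2^{-n}$, and apply Lemma 8. Under $Q'$, the conditional variance of $M^{-1}\sum_i\zeta_{u,i}$ given $\mathcal O$ is $(M-|J_u|)/M^2$. Its mean is at least $3/(4M)$. Therefore

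$$\mathrm{MSE}_{u,t}\ge\frac3{4M}-4\epsilon-4\cdot2^{-n}\ge\frac1{2M}=\frac1{40\,\kappa(o,u)}.\qquad ■$$

The same lemmas determine the cost of routing by a random walk. A *walk scheme* is defined by any irreducible reversible Markov chain that moves along the links. In each time step the root sends states of its choice on independent excursions of this chain, choosing the states and the stopping time adaptively. For each node $v$ visited, it is told the value of $\rho_v$ at the state sent. It learns nothing else about the other measurements. For every measurement record, link $e$ may be crossed at most $c_e$ times per step on average. The root's estimate in Algorithm 1 with the walk rule is of this form.

*Theorem 11 (Resistance law):* Under the assumptions of Theorem 10, the protocol of part (a), with the walk rule in place of the tree rule, has

$$\mathrm{MSE}_{u,t}\le C\Lambda_R(u)\quad\text{for all } u \text{ and } t.$$

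Conversely, there is a model satisfying (A1)–(A3) in which every walk scheme has

$$\mathrm{MSE}_{o,t}\ge\frac1C\sum_{v\ne o}s_v\min\{R(o,v),1\}\quad\text{for all } t.$$

*Proof:* The upper bound is proved exactly as Theorem 10(a).

For the converse, use the test model with $U=V\setminus\{o\}$ and $a_v=\tanh\sqrt{s_v}$. The chain is the random walk for some conductances $c_e'\geq0$. If the scheme sends any excursions, scale these so that $c'(o)$ is the expected number of excursions under $Q$. Wald's identity and Theorem 1 give $2c_e'\le c_e$. They also show that the expected number of excursions reaching $v$ is the effective conductance between $o$ and $v$ for $c'$. By Rayleigh's monotonicity principle [22], this is at most $1/R(o,v)$.

Let $J_v$ index the candidates that visited $v$. Under $Q$, the entries that were not evaluated remain independent fair signs given everything the root knows. The root therefore has a $k$-limited view with $k_v=\max\{1,1/R(o,v)\}$. Apply Lemma 9, with $M$ a large multiple of $\bar c^2$ as before. ■

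## VI. Examples

Consider the $d$-dimensional grid of side $l\ge2$, with capacity $c$ on every link and equal SNR at all nodes other than the root. Constants may now depend on $d$ as well. Every minimum cut lies between $c$ and $2dc$. The maximum resistance, and the average resistance from any node, are of order $l/c$ for $d=1$, $(\log l)/c$ for $d=2$, and $1/c$ for $d\ge3$ [22], [23]. When $c$ is large enough that all resistances are at most 1, Theorems 10 and 11 give the following orders for the minimax error at the root.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Best protocol | $1/c$ | $1/c$ | $1/c$ |
| Best walk scheme | $l/c$ | $(\log l)/c$ | $1/c$ |

The spectral gap is of order $l^{-2}$ in all three cases, so it does not govern the error. For $d\ge3$, $R$ and $1/\kappa$ are comparable for all pairs of nodes. A plain random walk is then order-optimal among all protocols, at every node and for every SNR profile, and hierarchical communication can gain at most a constant factor. In the plane, reversible routing loses a logarithmic factor, and tuning the chain does not recover it.

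For an unevenly connected network, attach one further sensor with SNR $s\ll1$ to the grid by a link of capacity 1. A filter that sends every particle to every sensor can then use only $O(1)$ particles on average. The optimal error at the grid nodes is of order $1/c+s$, and Algorithm 1 attains it by sending only a fraction of its particles to the new sensor.

## VII. Conclusion

Under (A1)–(A3) and (3), minimum cuts determine the minimax error of distributed nonlinear filtering up to constants that do not depend on the network, the word length or time. Particle exchange attains this error. In this setting the questions of Lee and West have definite answers. Particles should follow a packing of trees, a random walk achieves the same bound with resistances in place of inverse cuts, and both bounds are uniform in time.

The results have several limits. The constants in the upper bound grow exponentially with the total SNR, and we have not determined the optimal dependence. The converse is a worst-case statement. It uses an informative sensor at the root and image-valued measurements elsewhere, so it does not exclude cheaper protocols for special models, or for a test function fixed in advance. Algorithm 1 uses signed weights, meets the capacities only on average, and assumes that the root can sample from its local posterior.

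We have also placed no limit on the number of rounds between measurements. With such a limit, we expect that length-bounded flows would replace minimum cuts, but we have not proved this.
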